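\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\simplex}{\mathcal{P}_L}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Regret Analysis for\\ Dueling Bandits with Qualitative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Xu, Honda and Sugiyama on the \emph{qualitative dueling bandit (QDB)} problem, the logarithmic regret bound for Thompson Condorcet sampling. The proof consists of two elementary lemmas on the posterior of a single arm and one counting argument. It uses neither Stirling's formula nor tail bounds for the empirical distributions. We recover the original leading coefficient and the original $O(\varepsilon^{-2L})$ remainder, where $L$ is the number of feedback levels. The $O((\log\log T)^2)$ term disappears, and so does the requirement of a long initial exploration phase.
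\end{abstract}

\section{Introduction}
In the stochastic multi-armed bandit (MAB) problem, an agent pulls one of $K$ arms in each of $T$ rounds and tries to collect large numeric rewards. The dueling bandit problem \citep{Yue2012} replaces the rewards by noisy comparisons. The qualitative dueling bandit (QDB) problem \citep{Busa2013,Xu2018} lies between the two. A pull returns a grade on an ordered scale, and one arm beats another if its grade is more likely to be the higher than the lower of the two.

\citet{Xu2018} proposed \emph{Thompson Condorcet sampling} for this problem. Like the method of \citet{Thompson1933}, it draws a model of every arm from the posterior. It then pulls an arm that beats all the others in the drawn model, and draws again if there is none. Their main result, Theorem~1 of their paper, bounds its regret by a multiple of $\log T$ with an explicit Kullback--Leibler (KL) coefficient.

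Two things make the analysis delicate. First, an unlucky start can leave very little posterior mass near the truth, and the \emph{reciprocal} of this mass has to be controlled. Second, comparisons can be cyclic, so a poor estimate of any one arm can prevent the true winner from winning a draw.

In this paper we handle both with one inequality. It bounds the expected posterior odds against a neighborhood of the truth, summed over all sample sizes. The numerator and the denominator of the odds are compared with the same integral. That integral cancels, and a geometric series remains.

Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:formulation} fixes the notation. Section~\ref{sec:condorcet} states the theorem and compares it with the original. The complete proof is in Appendices~\ref{sec:prelim} and~\ref{sec:proof}.

\section{Related Work}\label{sec:related}
Two bodies of work bear on our proof. The first is the regret analysis of Thompson sampling. The only earlier proof of the theorem that we know is that of \citet{Xu2018}, which uses ten lemmas. It derives multinomial and Dirichlet tail bounds from Stirling's formula, combines them through a perturbation estimate for the KL divergence, and relies on forced exploration to keep several probabilities away from zero. None of these steps is needed here.

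For the ordinary MAB problem, \citet{Riou2020} analyzed Dirichlet posteriors through separate upper and lower bounds on their tails, and \citet{Belomestny2023} refined that analysis. \citet{Baudry2023} gave a simpler general argument, which applies to a modified algorithm and takes such two-sided bounds as input. These works rank the arms by their means, so cycles and redrawing do not arise.

Our counting argument is assembled from known ideas. Charging the pulls of a suboptimal arm to the pulls of the best arm is due to \citet{Agrawal2013} and is also used by \citet{Xu2018}. The split at posterior probability $1/T$ follows \citet[Theorem~36.2]{Lattimore2020}. Products of reciprocal posterior probabilities over independent arms appear in the work of \citet{Wang2018} and \citet{Perrault2020} on combinatorial bandits.

The second body of work concerns likelihood mixtures. Shrinking the simplex toward a point is the device used by \citet{Blum1999} for universal portfolios. Fractional powers of the likelihood and the Hellinger affinity are standard in Bayesian consistency \citep{Walker2001}, and \citet{Jaiswal2023} studied Thompson sampling run on a fractional posterior. Lemma~\ref{lem:odds} combines these tools to bound the odds under the ordinary posterior. We have not seen this inequality elsewhere, and it is the main source of the simplification. The vector $g$ in Lemma~\ref{lem:leading} comes from the usual optimality condition for the reverse information projection \citep{Li1999}, which corresponds to the dual form of the minimum divergence in \citet{Honda2010}. No result of these papers is assumed below.

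\section{Problem Formulation}\label{sec:formulation}
There are $K\ge2$ arms and $L\ge2$ grades $1<\dots<L$. Let $\simplex$ be the probability simplex in $\mathbb{R}^L$, and let $e_L$ be the point mass at the top grade. Arm $j$ has an unknown distribution $P^{(j)}\in\simplex$, which may have zero entries. We attach to arm $j$ an infinite i.i.d.\ sequence with law $P^{(j)}$, independently across arms, and its $n$-th pull reveals the $n$-th term. We write $a_t$ for the arm pulled in round $t$, and $N_j(t)$ for the number of pulls of arm $j$ before that round.

With ties counted as one half, a grade drawn from $x$ beats an independent grade drawn from $y$ with probability
\begin{align*}
\mu(x,y)=\sum_{k=1}^L x_k\Bigl(\sum_{l<k}y_l+\frac12y_k\Bigr).
\end{align*}
This function is linear in $x$ with coefficients in $[0,1]$, and $\mu(x,y)+\mu(y,x)=1$. Hence, for the total variation distance $\|x-y\|=\frac12\sum_k|x_k-y_k|$,
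\begin{align}
|\mu(x,y)-\mu(x',y')|\le\|x-x'\|+\|y-y'\|.\label{eq:lipschitz}
\end{align}

We assume that arm $1$ is the \emph{Condorcet winner}, in the sense that
\begin{align*}
\Delta_i=\mu(P^{(1)},P^{(i)})-\frac12>0\qquad\text{for all }i\ne1.
\end{align*}
The regret is $R_T=\sum_{t=1}^T\Delta_{a_t}$, where $\Delta_1=0$. For $i\neq1$, let
\begin{align*}
D_i=\min\Bigl\{\KL(P^{(i)}\|\theta):\theta\in\simplex,\ \mu(\theta,P^{(1)})\ge\frac12\Bigr\},
\end{align*}
where $\KL(x\|y)=\sum_kx_k\log(x_k/y_k)$. This is the divergence between $P^{(i)}$ and $P^{*(i)}$ in the notation of \citet{Xu2018}. Their definition of a winner allows $\Delta_i=0$, but their theorem does not: in that case $D_i=0$, and both their bound and their condition on the initial exploration divide by $D_i$.

\section{Regret Bound for the Condorcet Winner}\label{sec:condorcet}
Algorithm~\ref{alg:tcs} shows Thompson Condorcet sampling. Each arm starts with the uniform prior on $\simplex$. If $C^{(j)}_k$ is the number of times that arm $j$ has returned grade $k$, its posterior is the Dirichlet distribution $\Dir(C^{(j)}_1+1,\dots,C^{(j)}_L+1)$.

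\begin{algorithm}[t]
\caption{Thompson Condorcet sampling \citep{Xu2018}}\label{alg:tcs}
Pull every arm $t_0$ times\;
\For{$t=Kt_0+1,\dots,T$}{
  \Repeat{some arm $i$ has $\mu(\theta^{(i)},\theta^{(j)})\ge\frac12$ for all $j$}{
    Draw $\theta^{(1)},\dots,\theta^{(K)}$ independently from the current posteriors\;
  }
  Pull such an arm and update its posterior\;
}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that arm $1$ is the Condorcet winner. There is a constant $C$, depending only on $P^{(1)},\dots,P^{(K)}$, such that Algorithm~\ref{alg:tcs} satisfies
\begin{align}
\E[R_T]\le\sum_{i\ne1}(1+\varepsilon)\frac{\Delta_i}{D_i}\log T+t_0\sum_{i\ne1}\Delta_i+\frac{C}{\varepsilon^{2L}}\label{eq:main}
\end{align}
for all $t_0\ge0$, $T\ge1$ and $\varepsilon\in(0,1]$.
\end{thm}

The proof is in Appendix~\ref{sec:proof}, where \eqref{eq:precise} gives a more precise bound. Theorem~\ref{thm:main} contains Theorem~1 of \citet{Xu2018}. Their bound has the same first and last terms and an additional $O((\log\log T)^2)$ term, and it requires $t_0$ to exceed a threshold that depends on $\varepsilon$ and on the unknown distributions. The middle term of \eqref{eq:main} is the cost of the forced pulls. It is absorbed into the constants in their statement and appears explicitly in the precise bound in their appendix. Here it can be removed by taking $t_0=0$.

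The proof separates two reasons for pulling a suboptimal arm $i$. One is that the posterior of arm $i$ still gives probability above $1/T$ to distributions that nearly beat $P^{(1)}$. Lemma~\ref{lem:leading} shows that this happens for about $(\log T)/D_i$ sample sizes. The other, apart from a chance of $1/T$ per draw, is that the draw for arm $1$ is inaccurate. Since arm $1$ wins whenever the draws for all arms are accurate, these rounds can be charged to pulls of arm $1$. Lemma~\ref{lem:odds} shows that the total charge has bounded expectation.

As in the original bound, the constant is exponential in $K$. A remark after the proof shows that this factor drops to $\mathrm{e}$ when $t_0$ is of order $\log K$, for fixed $L$ and a fixed smallest gap.

\section{Conclusions}
We proved the regret bound for Thompson Condorcet sampling from two estimates on a single posterior. The main step is to bound the posterior odds directly, so that the empirical distribution never has to be localized. This also shows that the algorithm needs no forced exploration. We have not treated the separate results of \citet{Xu2018} on the Borda winner. Our argument leaves open whether the constant must be exponential in $K$ when $t_0=0$.

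\begin{thebibliography}{99}
\bibitem[Agrawal and Goyal(2013)]{Agrawal2013}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Baudry et~al.(2023)]{Baudry2023}
D.~Baudry, K.~Suzuki, and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

\bibitem[Belomestny et~al.(2023)]{Belomestny2023}
D.~Belomestny, P.~M\'enard, A.~Naumov, D.~Tiapkin, and M.~Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.

\bibitem[Blum and Kalai(1999)]{Blum1999}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

\bibitem[Busa-Fekete et~al.(2013)]{Busa2013}
R.~Busa-Fekete, B.~Sz\"or\'enyi, P.~Weng, W.~Cheng, and E.~H\"ullermeier. Top-$k$ selection based on adaptive sampling of noisy preferences. In \emph{ICML}, 2013.

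\bibitem[Honda and Takemura(2010)]{Honda2010}
J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.

\bibitem[Jaiswal et~al.(2023)]{Jaiswal2023}
P.~Jaiswal, D.~Pati, A.~Bhattacharya, and B.~K. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023.

\bibitem[Lattimore and Szepesv\'ari(2020)]{Lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li(1999)]{Li1999}
J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

\bibitem[Perrault et~al.(2020)]{Perrault2020}
P.~Perrault, E.~Boursier, V.~Perchet, and M.~Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. In \emph{NeurIPS}, 2020.

\bibitem[Riou and Honda(2020)]{Riou2020}
C.~Riou and J.~Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In \emph{ALT}, PMLR 117:777--826, 2020.

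\bibitem[Thompson(1933)]{Thompson1933}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\bibitem[Walker and Hjort(2001)]{Walker2001}
S.~Walker and N.~L. Hjort. On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63, 2001.

\bibitem[Wang and Chen(2018)]{Wang2018}
S.~Wang and W.~Chen. Thompson sampling for combinatorial semi-bandits. In \emph{ICML}, 2018.

\bibitem[Xu et~al.(2018)]{Xu2018}
L.~Xu, J.~Honda, and M.~Sugiyama. Dueling bandits with qualitative feedback. arXiv:1809.05274, 2018.

\bibitem[Yue et~al.(2012)]{Yue2012}
Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims. The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 78, 2012.
\end{thebibliography}

\appendix
\section{Preliminaries}\label{sec:prelim}
This section concerns a single arm with distribution $P$. For a count vector $c\in\{0,1,\dots\}^L$ with total $n$ and a vector $x\in[0,\infty)^L$, put
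\begin{align*}
p_x(c)=\frac{n!}{c_1!\cdots c_L!}\prod_{k=1}^Lx_k^{c_k}\qquad(0^0=1).
\end{align*}
The first $n$ observations have counts $c$ with probability $p_P(c)$. The posterior $\Pi_n$ then has density proportional to $p_\theta(c)$ with respect to the uniform probability measure $\mathrm{d}\theta$ on $\simplex$.

There are $M_n=\binom{n+L-1}{L-1}$ count vectors with total $n$. The multinomial theorem, the Dirichlet integral and the product of $L$ geometric series give, for $0\le z<1$,
\begin{align}
p_x(c)\le\Bigl(\sum_kx_k\Bigr)^n,\qquad
\int p_\theta(c)\dd\theta=\frac1{M_n},\qquad
\sum_{n\ge0}M_nz^n=(1-z)^{-L}.\label{eq:facts}
\end{align}

The first lemma bounds the posterior odds against the truth. Let $B_r=\{\theta\in\simplex:\|\theta-P\|\le r\}$, and let $\bar B_r$ be its complement in $\simplex$.

\begin{lem}\label{lem:odds}
For $0<s\le1/2$ and $0<r<1$,
\begin{align*}
\E\left[\sum_{n\ge0}\frac{\Pi_n(\bar B_r)}{\Pi_n(B_s)}\right]\le(sr)^{-2L}.
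\end{align*}
\end{lem}

\begin{proof}
Fix $c$ with total $n$ and $p_P(c)>0$. Write $p_\theta=p_\theta(c)$ and $I=\int p_\theta^s\dd\theta>0$.

We first bound the denominator. The map $\theta\mapsto(1-s)P+s\theta$ sends $\simplex$ into $B_s$ and multiplies volumes by $s^{L-1}$. Since $(1-s)P_k+s\theta_k\ge P_k^{1-s}\theta_k^s$, we get
\begin{align}
\int_{B_s}p_\theta\dd\theta\ge s^{L-1}\int p_{(1-s)P+s\theta}\dd\theta\ge s^{L-1}p_P^{1-s}I.\label{eq:denominator}
\end{align}

For the numerator, let $\theta\in\bar B_r$ and $\rho=\sum_k\sqrt{P_k\theta_k}$. By Cauchy--Schwarz,
\begin{align*}
2r\le\sum_k\bigl|\sqrt{P_k}-\sqrt{\theta_k}\bigr|\bigl(\sqrt{P_k}+\sqrt{\theta_k}\bigr)\le\sqrt{(2-2\rho)(2+2\rho)},
\end{align*}
so $\rho^2\le1-r^2$. Taking $x_k=\sqrt{P_k\theta_k}$ in \eqref{eq:facts} gives $p_Pp_\theta\le\rho^{2n}\le(1-r^2)^n$. Also $p_\theta\le p_\theta^{2s}$, because $p_\theta\le1$ and $2s\le1$. Therefore
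\begin{align}
p_P^s\int_{\bar B_r}p_\theta\dd\theta\le\int_{\bar B_r}(p_Pp_\theta)^s\,p_\theta^s\dd\theta\le(1-r^2)^{sn}I.\label{eq:numerator}
\end{align}

Dividing \eqref{eq:numerator} by \eqref{eq:denominator} cancels $I$ and yields
\begin{align}
p_P(c)\,\frac{\Pi_n(\bar B_r)}{\Pi_n(B_s)}\le s^{1-L}(1-r^2)^{sn}\le s^{1-L}(1-sr^2)^n.\label{eq:pointwise}
\end{align}
The expectation in the lemma is the sum of the left side over all count vectors. By \eqref{eq:facts}, it is at most $s^{1-L}(sr^2)^{-L}\le(sr)^{-2L}$.
\end{proof}

The second lemma supplies the coefficient of $\log T$. Fix $Q\in\simplex$ with $Q\ne e_L$ and $\mu(P,Q)<1/2$, and put
\begin{align*}
H_\delta=\Bigl\{\theta\in\simplex:\mu(\theta,Q)\ge\frac12-\delta\Bigr\},\qquad D=\min_{\theta\in H_0}\KL(P\|\theta).
\end{align*}

\begin{lem}\label{lem:leading}
There is $\kappa\in(0,1/2]$, depending only on $P$ and $Q$, such that for all $T\ge1$, $\varepsilon\in(0,1]$ and $\delta=\kappa\varepsilon$,
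\begin{align*}
\sum_{n\ge0}\Prob\Bigl[\Pi_n(H_\delta)>\frac1T\Bigr]\le\frac{(1+\varepsilon)\log T}{D}+1+\Bigl(\frac2{\delta^2}\Bigr)^L.
\end{align*}
\end{lem}

\begin{proof}
Let $\gamma=\mu(e_L,Q)-1/2=(1-Q_L)/2>0$. The compact convex set $H_0$ misses $P$ and contains all distributions near $e_L$, so $0<D<\infty$. Let $P^*$ attain $D$. Put $g_k=P_k/P^*_k$ if $P_k>0$, and $g_k=0$ otherwise.

For $\theta\in H_0$, the derivative of $\KL(P\|\cdot)$ at $P^*$ in the direction $\theta-P^*$ equals $1-g^\top\theta$. It is nonnegative by minimality, so $g^\top\theta\le1$ on $H_0$. For $\theta\in H_\delta$, the mixture $(\gamma\theta+\delta e_L)/(\gamma+\delta)$ lies in $H_0$, and hence $g^\top\theta\le1+\delta/\gamma\le\mathrm{e}^{\delta/\gamma}$. The first two parts of \eqref{eq:facts}, with $x_k=g_k\theta_k$, now give
\begin{align}
\Pi_n(H_\delta)=M_n\int_{H_\delta}p_\theta(c)\dd\theta\le M_n\mathrm{e}^{n\delta/\gamma}\prod_{m=1}^ng_{X_m}^{-1},\label{eq:tail}
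\end{align}
where $X_1,\dots,X_n$ are the observed grades and $c$ is their count vector.

The function $\delta\mapsto\log\E[g_{X_1}^{-\delta}]$ is smooth, with value $0$ and derivative $-D$ at zero. By Taylor's theorem, there is a constant $b\ge D$ such that
\begin{align*}
\frac{\delta^2}\gamma+\log\E[g_{X_1}^{-\delta}]\le-\delta D+(b-1)\delta^2\qquad(0\le\delta\le1).
\end{align*}
Take $\kappa=D/(2b)$ and $\delta=\kappa\varepsilon$. If $n\ge(1+\varepsilon)(\log T)/D$, then
\begin{align*}
\delta\log T\le n\delta D(1-\varepsilon/2)=n(\delta D-b\delta^2).
\end{align*}
For these $n$, Markov's inequality, \eqref{eq:tail} and $M_n^\delta\le M_n$ give
\begin{align*}
\Prob\Bigl[\Pi_n(H_\delta)>\frac1T\Bigr]\le T^\delta\,\E\bigl[\Pi_n(H_\delta)^\delta\bigr]\le M_n\mathrm{e}^{-n\delta^2}.
\end{align*}
By \eqref{eq:facts}, these terms sum to at most $(1-\mathrm{e}^{-\delta^2})^{-L}\le(2/\delta^2)^L$. There are at most $(1+\varepsilon)(\log T)/D+1$ other terms.
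\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
A superscript $(j)$ marks the objects of Appendix~\ref{sec:prelim} for arm $j$. Let $s=\frac13\min_{j\ne1}\Delta_j$, and define
\begin{align*}
S_j(r)=\sum_{n\ge0}\frac{\Pi^{(j)}_n(\bar B^{(j)}_r)}{\Pi^{(j)}_n(B^{(j)}_s)},\qquad W_j=1+S_j(s).
\end{align*}
These variables depend only on the infinite sequence attached to arm $j$, so they are independent across arms. The identity $1/p=1+(1-p)/p$ and Lemma~\ref{lem:odds} give
\begin{align}
\sup_{n}\frac1{\Pi^{(j)}_n(B^{(j)}_s)}\le W_j,\qquad\E[W_j]\le A:=1+s^{-4L}.\label{eq:W}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main} when $P^{(1)}\ne e_L$]
Fix $i\ne1$ and a round $t>Kt_0$, and condition on the history $\mathcal F_t$ before that round. Consider a single draw $(\theta^{(1)},\dots,\theta^{(K)})$. It can select arm $i$ only if $\mu(\theta^{(i)},\theta^{(1)})\ge1/2$. Let $q_t$ be the probability of this event. On the other hand, with probability
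\begin{align*}
w_t=\prod_{j=1}^K\Pi^{(j)}_{N_j(t)}(B^{(j)}_s)>0
\end{align*}
we have $\theta^{(j)}\in B^{(j)}_s$ for all $j$. In that case \eqref{eq:lipschitz} gives $\mu(\theta^{(1)},\theta^{(j)})\ge1/2+\Delta_j-2s>1/2$ for all $j\ne1$, and the draw selects arm $1$. Redrawing divides the selection probabilities of all arms by the same acceptance probability, so
\begin{align}
\Prob[a_t=i\mid\mathcal F_t]\le\frac{q_t}{w_t}\,\Prob[a_t=1\mid\mathcal F_t].\label{eq:ratio}
\end{align}

Take $\delta=\kappa\varepsilon$ and $H_\delta$ from Lemma~\ref{lem:leading} with $P=P^{(i)}$ and $Q=P^{(1)}$. Call a sample size $n$ \emph{bad} if $\Pi^{(i)}_n(H_\delta)>1/T$, and \emph{good} otherwise. Arm $i$ is pulled at most once at each value of $N_i(t)$. Thus Lemma~\ref{lem:leading} bounds the expected number of its pulls at bad sample sizes.

By \eqref{eq:lipschitz}, the event $\mu(\theta^{(i)},\theta^{(1)})\ge1/2$ requires $\theta^{(i)}\in H_\delta$ or $\theta^{(1)}\in\bar B^{(1)}_\delta$. Hence, when $N_i(t)$ is good,
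\begin{align}
q_t\le\frac1T+\Pi^{(1)}_{N_1(t)}(\bar B^{(1)}_\delta).\label{eq:q}
\end{align}
The history $\mathcal F_t$ determines this bound, the value of $w_t$, and whether $N_i(t)$ is good. Summing \eqref{eq:ratio} over $Kt_0<t\le T$, we obtain
\begin{align}
\sum_t\Prob[a_t=i,\ N_i(t)\text{ is good}]
&\le\E\Biggl[\sum_t\mathbbm{1}[a_t=1]\,\frac{1/T+\Pi^{(1)}_{N_1(t)}(\bar B^{(1)}_\delta)}{w_t}\Biggr]\notag\\
&\le\E\Biggl[\bigl(W_1+S_1(\delta)\bigr)\prod_{j\ne1}W_j\Biggr]\notag\\
&\le\bigl(A+(s\delta)^{-2L}\bigr)A^{K-1}.\label{eq:charge}
\end{align}
The second inequality holds on every sample path by \eqref{eq:W}, since arm $1$ is pulled at most $T$ times and at most once at each value of $N_1(t)$. The third uses independence across arms and Lemma~\ref{lem:odds}.

Adding the forced pulls and the pulls at bad sample sizes gives
\begin{align}
\E[N_i(T+1)]\le\frac{(1+\varepsilon)\log T}{D_i}+t_0+1+\Bigl(\frac2{\delta^2}\Bigr)^L+A^K+\frac{A^{K-1}}{(s\delta)^{2L}}.\label{eq:precise}
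\end{align}
Here $\delta=\kappa\varepsilon$, and $\kappa$, $s$ and $A$ depend only on the distributions of the arms. Multiplying by $\Delta_i$ and summing over $i\ne1$ proves \eqref{eq:main}.
\end{proof}

There remains the degenerate case in which the winner always returns the top grade. Then every $D_i$ is infinite, and the logarithmic term of \eqref{eq:main} is read as zero. Only the definition of a bad sample size and the bound \eqref{eq:q} change.

\begin{proof}[Proof of Theorem~\ref{thm:main} when $P^{(1)}=e_L$]
Let $k_n$ count the grades other than $L$ among the first $n$ observations of arm $i$. It is binomial with parameters $n$ and $2\Delta_i$. Call $n$ bad if $k_n<\Delta_in+2$. This has probability at most $\mathrm{e}^{\Delta_in+2}\,\E[\mathrm{e}^{-k_n}]\le\mathrm{e}^{2-\Delta_in/4}$, which is summable in $n$.

Put $u=1-\theta^{(1)}_L$ and $v=1-\theta^{(i)}_L$. By \eqref{eq:lipschitz}, $\mu(\theta^{(i)},\theta^{(1)})\le(1-v)/2+u$, so $q_t\le\Prob[2u/v\ge1\mid\mathcal F_t]$. Write $m=N_1(t)$ and $n=N_i(t)$. Given $\mathcal F_t$, the variables $u\sim\mathrm{Beta}(L-1,m+1)$ and $v\sim\mathrm{Beta}(k_n+L-1,n-k_n+1)$ are independent. For good $n$, Markov's inequality for $(2u/v)^2$ gives
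\begin{align*}
q_t&\le\frac{4L(L-1)}{(m+L)(m+L+1)}\cdot\frac{(n+L-1)(n+L-2)}{(k_n+L-2)(k_n+L-3)}\\
&\le\frac{4L(L-1)}{\Delta_i^2(m+L)(m+L+1)}.
\end{align*}
The last expression sums to $4(L-1)/\Delta_i^2$ over $m\ge0$. Using it in place of \eqref{eq:q}, together with $1/w_t\le\prod_jW_j$, bounds the left side of \eqref{eq:charge} by $4(L-1)A^K/\Delta_i^2$. So $\E[N_i(T+1)]$ is at most $t_0$ plus a constant.
\end{proof}

Lastly, we justify the remark on $K$ in Section~\ref{sec:condorcet}. Only sample sizes $n\ge t_0$ occur after the forced pulls, so the sums $S_j(r)$ and the supremum in \eqref{eq:W} may be restricted to them. For such $n$, the factor $(1-r^2)^{sn}$ in \eqref{eq:pointwise} is at most $\mathrm{e}^{-sr^2t_0/2}(1-sr^2/2)^n$. Hence \eqref{eq:precise} also holds with $A=1+2^Ls^{-4L}\mathrm{e}^{-s^3t_0/2}$. This gives $A^K\le\mathrm{e}$ as soon as $t_0\ge2s^{-3}\log(2^Ls^{-4L}K)$.

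\end{document}
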